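\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
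\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On the order of the projections in\\ graph-based splitting methods for subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph-based splitting method for intersecting $n$ linear subspaces visits the nodes of a graph one after another. We determine how much the order of the visits can affect the rate of convergence, when the graph and subgraph coincide and the intersection is trivial. Our main result states that if some order has rate $\rho\in(0,1)$, then every order needs $O(n^{\alpha})$ iterations per digit of accuracy, where $\alpha=\frac2\pi\arcsin\rho$. For every $\rho$, this bound is attained up to a power of $\log n$. In particular, renumbering the nodes can move the rate from arbitrarily close to $0$ to arbitrarily close to $1$. We also prove that a random order is, on average, within a factor $3$ of the slowest one, and we characterize the orders that have the same rate for all subspaces.
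\end{abstract}

\section{Introduction}

Let $U_1,\ldots,U_n$ be linear subspaces of a Euclidean space $\E$, with $n\geq2$, and consider the feasibility problem
\begin{equation}\label{problem}
\text{Find }x\in U_1\cap\cdots\cap U_n.
\end{equation}
For $n=2$, the Douglas--Rachford algorithm solves \eqref{problem} with linear rate $c_F(U_1,U_2)$, the cosine of the Friedrichs angle \cite{cosineDR}. This number is symmetric in its arguments, so it does not matter which projection is computed first. The finer relation between the two orders was described by Bauschke and Moursi \cite{BM}.

For arbitrary $n$, Bredies, Chenchene and Naldi \cite{BCN} constructed a family of extensions indexed by a connected graph $G$ and a connected spanning subgraph $G'$. For subspaces, their limit points were found in \cite{graph-linear} and their performance was tested in \cite{numerical}. Arag\'on-Artacho and L\'opez-Pastor \cite{AL} then showed that $G=G'$ is precisely the case in which the fixed-point map $T$ is always \emph{iso-averaged}, that is, $2T-\Id$ is an isometry. Writing $\rho(\cdot)$ for the optimal linear rate, their formula for the relaxed map $T_\theta=\theta T+(1-\theta)\Id$, with $T\neq\Id$, reads
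\begin{equation}\label{relax}
1-\rho(T_\theta)^2=\theta(2-\theta)\bigl(1-\rho(T)^2\bigr),\qquad\theta\in(0,2),
\end{equation}
so the best relaxation parameter is $\theta=1$.

One choice remains after the graph, the subspace held by each node and $\theta$ have been fixed: the order in which the nodes act. Changing it alters neither the work per iteration nor the pairs of nodes that communicate. We ask how much it can alter the rate. We measure speed by
\[
\kappa(T):=\frac1{1-\rho(T)^2},
\]
since the number $1/\log(1/\rho(T)^2)$ of iterations that reduces the squared error by a factor $e$ lies between $\kappa(T)-1$ and $\kappa(T)$. By \eqref{relax}, relaxation multiplies $\kappa$ by the same factor for all orders, so we take $\theta=1$.

The corresponding question for successive overrelaxation goes back to Young \cite{Young} and Varga \cite{Varga}, and Oswald and Zhou \cite{OZ} showed that random reordering improves the general error bounds for that method. For graph-based splitting, we only know of the numerical observation in \cite{numerical} that two orientations of the star perform almost identically. Our contributions, for $G=G'$ and subspaces with trivial intersection (see Remark~\ref{rem:intersection}), are the following:
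\begin{itemize}
\item We bound the rate of every order by $\sqrt c$, where $c$ is a Friedrichs number attached to the graph. The largest value of $\kappa$ is at most $3$ times its average over all orders, and at most $n$ times its smallest value (Theorem~\ref{thm:bounds}).
\item We prove that if one order has rate at most $\rho$, then all orders satisfy
\[
\kappa\leq e\Bigl(\frac{2n}{1-\rho}\Bigr)^{\frac2\pi\arcsin\rho},
\]
and that the exponent is optimal for every $\rho\in(0,1)$ (Theorem~\ref{thm:main}). For instance, if one order halves the error at each step, then a random order may need about $n^{1/3}$ steps to do the same, and no order needs more than $O(n^{1/3})$.
\item We characterize the orders that share their rate for all subspaces, and show that the resulting classes can be ranked in any prescribed way (Theorem~\ref{thm:classes}).
\end{itemize}

The paper is structured as follows. Section~\ref{sec:sector} expresses the rate of an iso-averaged map through the angle of a sector and estimates polynomials with values in that sector. Section~\ref{sec:graph} applies these tools to graph-based algorithms and states the main theorem, whose lower bound is proved in Section~\ref{sec:sharp}. Section~\ref{sec:classes} contains the classification and some examples.

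\section{Iso-averaged maps and sectors}\label{sec:sector}

For an iso-averaged map $T$, let $\rho(T)$ be the largest modulus of an eigenvalue different from $1$. Since $T$ is normal \cite[Proposition~2.5]{AL}, one has $\norm{T^k-P_{\Fix T}}=\rho(T)^k$ for $k\geq1$. A subscript $\C$ denotes complexification, and complex inner products are linear in the first argument.

\begin{lemma}\label{lem:sector}
Let $A:\U\to\mathcal V$ be an injective linear map between nonzero Euclidean spaces, and let $M:\U\to\U$ satisfy $M+M^*=2A^*A$. Then $T:=\Id-AM^{-1}A^*$ is iso-averaged, and the following hold with $\rho=\rho(T)$ and $\kappa=\kappa(T)$:
\begin{enumerate}
\item As $x$ ranges over $\U_\C\setminus\{0\}$, the largest and smallest values of $\arg\langle Mx,x\rangle$ are $\pm\arcsin\rho$.
\item $|\langle Mx,y\rangle-\langle My,x\rangle|\leq2\sqrt{\kappa-1}\,\norm{Ax}\norm{Ay}$ for all $x,y\in\U$.
\item $\norm v^2\leq\kappa\norm{v-Tv}^2$ for all $v\in\ran A$.
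\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=VH$, where $H=(A^*A)^{1/2}$ is invertible and $V^*V=\Id$. By assumption, $M=H(\Id+K)H$ with $K^*=-K$. Hence $M$ is invertible and
\[
T=\Id-V(\Id+K)^{-1}V^*.
\]
Thus $T$ is the identity on $(\ran A)^\perp$, and on $\ran A$ it is orthogonally equivalent to $K(\Id+K)^{-1}$. Since $(K-\Id)(\Id+K)^{-1}$ is an isometry, $T$ is iso-averaged. Its eigenvalues other than $1$ are $\ii t/(1+\ii t)$, where $\ii t$ runs over the eigenvalues of $K$. Therefore
\[
\rho=\frac{\norm K}{\sqrt{1+\norm K^2}},\qquad\kappa=1+\norm K^2=\norm{\Id+K}^2 .
\]
This gives (iii), and also (ii) because $M-M^*=2HKH$. Finally, $\langle Mx,x\rangle=\norm{Hx}^2+\langle KHx,Hx\rangle$, the last term is purely imaginary, and $\pm\ii\norm K$ are eigenvalues of $K$. As $\arctan\norm K=\arcsin\rho$, we obtain (i).
\end{proof}

The next lemma is the source of the exponent in our main result. It combines Harnack's inequality with Laguerre's theorem on polar derivatives, used in the manner of de~Bruijn \cite{deBruijn}.

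\begin{lemma}\label{lem:poly}
Let $\rho\in(0,1)$ and $\alpha:=\frac2\pi\arcsin\rho$. Let $p$ be a real polynomial of degree at most $n$, with $p(0)=1$, that maps the unit circle into $\Sigma:=\{w\neq0\mid|\arg w|\leq\pi\alpha/2\}$. Then
\[
p(1)\geq e^{-\rho}\Bigl(\frac{1-\rho}{2n}\Bigr)^{\alpha}.
\]
\end{lemma}

\begin{proof}
Since $\Sigma$ is convex, the Poisson formula shows that $p$ maps the closed unit disc into $\Sigma$. In particular, $p>0$ on $[0,1]$. The principal power $p^{1/\alpha}$ has nonnegative real part, so Harnack's inequality yields
\begin{equation}\label{harnack}
p(r)\geq\Bigl(\frac{1-r}{1+r}\Bigr)^\alpha,\qquad r\in[0,1).
\end{equation}

Laguerre's theorem states that if a polynomial $q$ of degree at most $n$ has no zero in the closed unit disc, then $q(z)+(\zeta-z)q'(z)/n\neq0$ whenever $|z|,|\zeta|\leq1$. Indeed, for $\zeta\neq z$, the quotient of this expression by $q(z)$ is the mean of $(a-\zeta)/(a-z)$ over the $n$ zeros $a$ of $q$, with missing zeros placed at $\infty$. This M\"obius map sends the exterior of the disc onto an open disc or half-plane that does not contain $0$.

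Applying the theorem to $q=p-w$ for every $w\notin\Sigma$, we find that, for $r\in[0,1]$, the closed disc with center $p(r)-rp'(r)/n$ and radius $|p'(r)|/n$ lies in $\Sigma$. Its center is real, so its radius is at most $\sin(\pi\alpha/2)=\rho$ times its center. Hence $|p'(r)|\leq n\rho\,p(r)+\rho|p'(r)|$, that is,
\[
|(\log p)'(r)|\leq\frac{n\rho}{1-\rho}.
\]
Integrating from $r_0:=1-(1-\rho)/n$ to $1$ gives $p(1)\geq e^{-\rho}p(r_0)$, and \eqref{harnack} completes the proof.
\end{proof}

\section{Reordering graph-based splitting algorithms}\label{sec:graph}

Let $G=(\mathcal N,\Ei)$ be a connected simple undirected graph with $n$ nodes, and let a subspace $U_i\subseteq\E$ be attached to each node $i$. We use the following notation:
\begin{itemize}
\item $d_i$ is the degree of $i$, and $Z\in\R^{n\times(n-1)}$ is such that $ZZ^T$ is the Laplacian matrix of $G$. Matrices act blockwise on powers of $\E$.
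\item $\U:=\prod_iU_i$, and $\norm x_D^2:=\sum_id_i\norm{x_i}^2$.
\item An \emph{order} is a bijection $\sigma:\mathcal N\to\{1,\ldots,n\}$. We write $i\to j$ if $\{i,j\}\in\Ei$ and $\sigma(i)<\sigma(j)$.
\end{itemize}
The method of \cite{BCN} with $G'=G$ and order $\sigma$ iterates the map $\T_\sigma:\E^{n-1}\to\E^{n-1}$ given by
\begin{equation}\label{T}
\T_\sigma v=v-Z^Tx,\quad\text{where }x_i=P_{U_i}\Bigl(\frac2{d_i}\sum_{h\to i}x_h+\frac1{d_i}(Zv)_i\Bigr).
\end{equation}
Throughout, we assume that $\bigcap_iU_i=\{0\}$ and $\U\neq\{0\}$.

\begin{remark}\label{rem:intersection}
For a general intersection $U$, the components in $U^\perp$ of the iterates of \eqref{T} are the iterates for the subspaces $U_i\cap U^\perp$, whose intersection is trivial. Our results apply to these components, which determine the distance from each $x_i$ to the solution set of \eqref{problem}. They do not cover the components along $U$.
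\end{remark}

Define $A:\U\to\E^{n-1}$ and $M_\sigma:\U\to\U$ by $Ax=Z^Tx$ and $(M_\sigma x)_j=d_jx_j-2P_{U_j}\sum_{i\to j}x_i$. The recursion in \eqref{T} says that $M_\sigma x=A^*v$. For $x\in\U_\C$, we have
\begin{equation}\label{b}
b_\sigma(x):=\langle M_\sigma x,x\rangle=\norm x_D^2-2\sum_{i\to j}\langle x_i,x_j\rangle,\qquad
\Re b_\sigma(x)=\sum_{\{i,j\}\in\Ei}\norm{x_i-x_j}^2=\norm{Ax}^2.
\end{equation}
Thus $M_\sigma+M_\sigma^*=2A^*A$, and $A$ is injective because $G$ is connected and the intersection is trivial. So Lemma~\ref{lem:sector} applies to $\T_\sigma=\Id-AM_\sigma^{-1}A^*$, which is the representation used in \cite[Section~3]{AL}. We set $\rho_\sigma:=\rho(\T_\sigma)$ and $\kappa_\sigma:=\kappa(\T_\sigma)$; by Lemma~\ref{lem:sector}(i), they do not depend on $Z$. The minimum, average and maximum of $\kappa_\sigma$ over the $n!$ orders are denoted by $\kappa_{\min}$, $\kappa_{\rm av}$ and $\kappa_{\max}$.

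We first identify the isometry $2\T_\sigma-\Id$. Let $z_i\in\R^{n-1}$ be the $i$-th row of $Z$. Since $\norm{z_i}^2=d_i$, the orthogonal projection of $\E^{n-1}=\R^{n-1}\otimes\E$ onto $z_i\otimes U_i$ is
\[
Q_iv=\frac1{d_i}\,z_i\otimes P_{U_i}(Zv)_i .
\]

\begin{proposition}\label{prop:reflections}
Let $R_i:=\Id-2Q_i$. Then $2\T_\sigma-\Id=R_{\sigma^{-1}(n)}\cdots R_{\sigma^{-1}(1)}$.
\end{proposition}

\begin{proof}
Name the nodes so that $\sigma(i)=i$. With $x$ as in \eqref{T}, put $v^{i}:=v-2\sum_{h\leq i}z_h\otimes x_h$. For $h\neq i$, the product $\langle z_i,z_h\rangle$ is $-1$ if the nodes are adjacent and $0$ otherwise. Hence $(Zv^{i-1})_i=(Zv)_i+2\sum_{h\to i}x_h$, so $Q_iv^{i-1}=z_i\otimes x_i$ and $v^i=R_iv^{i-1}$. It remains to note that $v^n=v-2Z^Tx=2\T_\sigma v-v$.
\end{proof}

Thus $\T_\sigma$ is a many-set Douglas--Rachford operator in the sense of \cite{CM}, acting on a lifted space. The computation is a block version of the classical triangular formula for a Coxeter element \cite{Howlett}. We will compare the orders by means of a quantity that does not depend on them.

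\begin{definition}
The \emph{Friedrichs number of the subspaces along $G$} is
\[
c:=\max\Bigl\{2\sum_{\{i,j\}\in\Ei}\langle x_i,x_j\rangle\Bigm|x\in\U,\ \norm x_D=1\Bigr\}\in[0,1).
\]
\end{definition}

Equivalently, $1-c$ is the minimum of $\norm{Ax}^2/\norm x_D^2$. For $n=2$ we recover $c_F(U_1,U_2)$, and for the complete graph we recover the Friedrichs number of Badea, Grivaux and M\"uller \cite{BGM}.

\begin{theorem}\label{thm:bounds}
Every order satisfies $\rho_\sigma\leq\sqrt c$. Moreover,
\[
\frac1{3(1-c)}\leq\kappa_{\rm av}\leq\kappa_{\max}\leq\frac1{1-c}\leq n\,\kappa_{\min}.
\]
\end{theorem}

\begin{proof}
Let $x\in\U_\C$ with $\norm x_D=1$. In an orthonormal basis of $\E$, form the matrices $X_i:=x_ix_i^*/\norm{x_i}$, with $X_i:=0$ if $x_i=0$. The columns of $X_i$ lie in $(U_i)_\C$, and its Frobenius norm is $\norm{x_i}$. The inequality $2\Re\sum_{\{i,j\}\in\Ei}\langle y_i,y_j\rangle\leq c\norm y_D^2$ holds on $\U_\C$. Applying it column by column and adding, we get
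\[
2\sum_{\{i,j\}\in\Ei}\frac{|\langle x_i,x_j\rangle|^2}{\norm{x_i}\norm{x_j}}\leq c,
\]
where terms with a zero vector are omitted. Since $2\sum_{\{i,j\}\in\Ei}\norm{x_i}\norm{x_j}\leq\norm x_D^2=1$, the Cauchy--Schwarz inequality gives $2\sum_{\{i,j\}\in\Ei}|\langle x_i,x_j\rangle|\leq\sqrt c$. Therefore $|b_\sigma(x)-1|\leq\sqrt c$, which implies $|\arg b_\sigma(x)|\leq\arcsin\sqrt c$. By Lemma~\ref{lem:sector}(i), we conclude that $\rho_\sigma\leq\sqrt c$, that is, $\kappa_\sigma\leq1/(1-c)$.

For the other two bounds, let $x\in\U$ attain the maximum that defines $c$, so $\norm{Ax}^2=1-c$. Let $(t_i)_{i\in\mathcal N}$ be independent and uniform on $[-1,1]$, and let $\sigma$ list the nodes by increasing $t_i$. Then $\sigma$ is uniformly distributed. With $y_i:=t_ix_i$, Lemma~\ref{lem:sector}(ii) yields
\[
\sum_{\{i,j\}\in\Ei}|t_i-t_j|\,\langle x_i,x_j\rangle=\tfrac12\bigl(\langle M_\sigma y,x\rangle-\langle M_\sigma x,y\rangle\bigr)\leq\sqrt{(\kappa_\sigma-1)(1-c)}\,\norm{Ay}.
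\]
Write $\mean$ for expectation. As $\mean|t_i-t_j|=2/3$, the left-hand side has mean $c/3$. By \eqref{b}, $\mean\norm{Ay}^2=1/3$. The Cauchy--Schwarz inequality now gives $c^2/9\leq(\kappa_{\rm av}-1)(1-c)/3$, whence
\[
\kappa_{\rm av}\geq\frac{3-3c+c^2}{3(1-c)}\geq\frac1{3(1-c)}.
\]

Lastly, let $v:=Ax$. The optimality of $x$ means that $P_{U_i}(ZZ^Tx)_i=(1-c)d_ix_i$. Hence $Q_iv=(1-c)z_i\otimes x_i$ and $\sum_i\norm{Q_iv}^2=(1-c)^2$. The maps $R_i$ are isometries, so telescoping the product in Proposition~\ref{prop:reflections} shows that, for every order,
\[
\norm{v-\T_\sigma v}\leq\frac12\sum_i\norm{v-R_iv}=\sum_i\norm{Q_iv}\leq\sqrt n\,(1-c).
\]
Since $\norm v^2=1-c$, Lemma~\ref{lem:sector}(iii) gives $1\leq n(1-c)\kappa_\sigma$.
\end{proof}

In particular, fixing an order at random gains at most a factor $3$, on average, over the worst choice. The factor $n$ is optimal up to a constant (see Example~\ref{ex:ring}), but in that example all the orders are slow. Our main result describes what can happen when one of them is fast.

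\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$ and $\alpha:=\frac2\pi\arcsin\rho$.
\begin{enumerate}
\item For every graph with $n$ nodes and all subspaces, if some order satisfies $\rho_\sigma\leq\rho$, then
\[
\kappa_{\max}\leq e\Bigl(\frac{2n}{1-\rho}\Bigr)^\alpha .
\]
\item There is $\delta>0$, depending only on $\rho$, such that for every sufficiently large $n$ there are a graph with $n$ nodes, subspaces and an order with $\rho_\sigma\leq\rho$ and
\[
\kappa_{\max}\geq\kappa_{\rm av}\geq\delta\Bigl(\frac n{\log^3n}\Bigr)^\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We pass from a triangular operator to a polynomial by modulation, a device familiar from the study of numerical ranges of nilpotent operators (cf.\ \cite{HH}). Let $x\in\U$ attain the maximum that defines $c$, and set
\[
p(z):=1-2\sum_{i\to j}\langle x_i,x_j\rangle\,z^{\sigma(j)-\sigma(i)}.
\]
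This real polynomial has degree less than $n$, with $p(0)=1$ and $p(1)=1-c$. If $|z|=1$, then $p(z)=b_\sigma(y)$ for $y_j:=\bar z^{\sigma(j)}x_j$. By Lemma~\ref{lem:sector}(i), $p$ satisfies the assumptions of Lemma~\ref{lem:poly}. Hence $1/(1-c)\leq e\,(2n/(1-\rho))^\alpha$, and the claim follows from Theorem~\ref{thm:bounds}.
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}

The proof above suggests looking for a graph whose polynomial $p$ imitates $(1-z)^\alpha$. Fractional differences of this kind are standard examples of sectorial operators (see, e.g., \cite{Dungey}), but they correspond to weighted graphs. The difficulty is to realize them with an unweighted graph that has few additional nodes. We do so by selecting whole arithmetic progressions of edges at random, so that incoming and outgoing edges are added in pairs. Sampling in a way that preserves this balance is an idea from the sparsification of directed Laplacians \cite{Chu}.

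We need the matrix Bernstein inequality \cite[Theorem~6.1.1]{Tropp}. It states that if $X_1,\ldots,X_k$ are independent centered random complex $d\times d$ matrices with $\norm{X_j}\leq R$, and both $\sum_j\mean X_j^*X_j$ and $\sum_j\mean X_jX_j^*$ have norm at most $\nu$, then
\begin{equation}\label{bernstein}
\mean\Bigl\lVert\sum_jX_j\Bigr\rVert\leq\sqrt{2\nu\log(2d)}+\tfrac13R\log(2d).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Set
\[
\beta:=\alpha-\frac1{\log n},\quad\varepsilon:=\frac1{(1+\tan\frac{\pi\alpha}2)\log n},\quad m:=\lceil C_0\log^3n\rceil,\quad N:=\Bigl\lfloor\frac n{2m}\Bigr\rfloor,
\]
where $C_0\geq1$ is chosen in Step~3. We take $n$ so large that $\beta\geq\alpha/2$, $\varepsilon\leq1/2$ and $8m\leq n$. The letter $C$ denotes positive constants that depend only on $\alpha$, and not on $C_0$. Integrals are over $(-\pi,\pi]$, and $\widehat u(\omega):=\sum_{k\in\Z}u(k)e^{\ii k\omega}$.

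\medskip\noindent\emph{Step 1: a weighted model.} For $l\geq1$, let $w_l:=\frac\beta l\prod_{k=1}^{l-1}(1-\frac\beta k)$. Then $0<w_l\leq l^{-1-\beta}$, and the binomial series gives
\begin{equation}\label{binomial}
\sum_{l\geq1}w_l=1,\qquad\sum_{l\geq1}w_l(1-z^l)=(1-z)^\beta\quad\text{for }|z|\leq1.
\end{equation}
Let $\Gamma:=\Z\times\Z/m\Z$. A \emph{track} $\Lambda$ consists of a step $s=(l,g)\in\Gamma$ with $l\geq1$ and a coset $\gamma+\Z s$, in which we fix the point $\gamma$. Its weight is $w_\Lambda:=w_l$. For finitely supported $x,y:\Gamma\to\C$, put $x_\Lambda(k):=x(\gamma+ks)$ and
\begin{align*}
b_\Lambda(x,y)&:=2\sum_{k\in\Z}\bigl(x_\Lambda(k)-x_\Lambda(k-1)\bigr)\overline{y_\Lambda(k)}=\frac1\pi\int(1-e^{\ii\omega})\,\widehat{x_\Lambda}\,\overline{\widehat{y_\Lambda}}\,d\omega,\\
q_\Lambda(x)&:=\frac1\pi\int|1-e^{\ii\omega}|\,|\widehat{x_\Lambda}|^2\,d\omega .
\end{align*}
By the Cauchy--Schwarz inequality,
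\begin{equation}\label{bq}
|b_\Lambda(x,y)|^2\leq q_\Lambda(x)\,q_\Lambda(y).
\end{equation}
Our model is the form $b_0(x):=\sum_\Lambda w_\Lambda b_\Lambda(x,x)$.

Let $S_s$ be the translation $x\mapsto x(\cdot-s)$ on $\ell^2(\Gamma)$. The sums of $b_\Lambda(x,x)$ and of $q_\Lambda(x)$ over all tracks with step $s$ are $2\langle(\Id-S_s)x,x\rangle$ and $2\langle|\Id-S_s|\,x,x\rangle$, respectively. Decompose $x(a,g)=u(a)+x'(a,g)$, where $\sum_gx'(a,g)=0$ for every $a$. This decomposition is orthogonal and is preserved by all translations. On the first component, $S_{(l,g)}$ multiplies $\widehat u$ by $e^{\ii l\omega}$. On the second, $\sum_gS_{(l,g)}=0$. Hence, by \eqref{binomial},
\begin{align*}
b_0(x)&=2m\norm{x'}^2+\frac{m^2}\pi\int(1-e^{\ii\omega})^\beta|\widehat u|^2\,d\omega,\\
\sum_\Lambda w_\Lambda q_\Lambda(x)&\leq4m\norm{x'}^2+\frac{m^2}\pi\int\sum_{l\geq1}w_l|1-e^{\ii l\omega}|\,|\widehat u|^2\,d\omega .
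\end{align*}
Now $|\arg(1-e^{\ii\omega})^\beta|\leq\pi\beta/2$ and $\sum_ll^{-1-\beta}\min\{2,l|\omega|\}\leq C|\omega|^\beta$. Writing
\[
F(x):=m\norm{x'}^2+m^2\int|\omega|^\beta|\widehat u|^2\,d\omega,
\]
we deduce that
\begin{equation}\label{model}
|\Im b_0|\leq\tan\tfrac{\pi\beta}2\,\Re b_0,\qquad C^{-1}F\leq\Re b_0\leq CF,\qquad\sum_\Lambda w_\Lambda q_\Lambda\leq C\Re b_0 .
\end{equation}

\medskip\noindent\emph{Step 2: each track is small.} We claim that every track satisfies
\begin{equation}\label{small}
q_\Lambda\leq\frac Cm\Re b_0 .
\end{equation}
We have $q_\Lambda(x)\leq2q_\Lambda(x')+2q_\Lambda(u)$ and $q_\Lambda(x')\leq4\norm{x'}^2$. By \eqref{model}, it is therefore enough to prove that $q_\Lambda(u)\leq C\int|\omega|^\beta|\widehat u|^2\,d\omega$. Here $u_\Lambda(k)=u(a+kl)$ for some $a\in\Z$, so
\[
\widehat{u_\Lambda}(\vartheta)=\frac1l\sum_\omega e^{-\ii a\omega}\,\widehat u(\omega),
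\]
where the sum runs over the $l$ points of the form $\omega=(\vartheta+2\pi j)/l$, $j\in\Z$, in $(-\pi,\pi]$. Let $0<|\vartheta|<\pi$. The points with $j\neq0$ satisfy $|\omega|\geq\pi|j|/l$, and thus
\[
\frac{|\vartheta|}l\sum_\omega|\omega|^{-\beta}\leq\Bigl(\frac{|\vartheta|}l\Bigr)^{1-\beta}+\frac{2\pi}l\sum_{j=1}^l\Bigl(\frac{\pi j}l\Bigr)^{-\beta}\leq\frac{3\pi}{1-\alpha}.
\]
The Cauchy--Schwarz inequality yields
\[
|\vartheta|\,|\widehat{u_\Lambda}(\vartheta)|^2\leq\frac{3\pi}{1-\alpha}\cdot\frac1l\sum_\omega|\omega|^\beta|\widehat u(\omega)|^2 .
\]
Integrating in $\vartheta$ and using $|1-e^{\ii\vartheta}|\leq|\vartheta|$ proves \eqref{small}.

\medskip\noindent\emph{Step 3: selection of the tracks.} Let $\Omega:=\{1,\ldots,N\}\times\Z/m\Z$, and identify $\C^\Omega$ with the functions on $\Gamma$ supported in $\Omega$. Equip this space with the Hilbert norm $(\Re b_0)^{1/2}$, and let $Y_\Lambda$ and $W_\Lambda$ be the operators that represent $b_\Lambda$ and $q_\Lambda$. By \eqref{model} and \eqref{small},
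\[
0\preceq W_\Lambda\preceq\frac Cm\Id,\qquad\sum_\Lambda w_\Lambda W_\Lambda\preceq C\Id .
\]
Taking the supremum in \eqref{bq} over unit vectors $y$, or over unit vectors $x$, shows that both $Y_\Lambda^*Y_\Lambda$ and $Y_\Lambda Y_\Lambda^*$ are at most $\frac CmW_\Lambda$. In particular, $\norm{Y_\Lambda}\leq C/m$.

Select each track that meets $\Omega$ independently with probability $w_\Lambda$, and let $\xi_\Lambda\in\{0,1\}$ indicate its selection. The weights of the tracks through any given point add up to $m$. Hence, almost surely, finitely many tracks are selected and the series $\sum_\Lambda(\xi_\Lambda-w_\Lambda)Y_\Lambda$ converges. Its partial sums satisfy the assumptions of \eqref{bernstein} with $R,\nu\leq C/m$ and $2d\leq n$. By Fatou's lemma, its expected norm is at most $C\sqrt{(\log n)/m}$. We fix $C_0$, depending only on $\alpha$, so that this is at most $\varepsilon$. Then there is a finite selection for which $b(x):=\sum_\Lambda\xi_\Lambda b_\Lambda(x,x)$ satisfies
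\begin{equation}\label{approx}
|b(x)-b_0(x)|\leq\varepsilon\Re b_0(x)\quad\text{for all }x\in\C^\Omega .
\end{equation}

\medskip\noindent\emph{Step 4: the graph.} For $\gamma\in\Omega$, let $d_\gamma$ be twice the number of selected tracks through $\gamma$. At the function equal to $1$ at $\gamma$ and $0$ elsewhere, $b$ equals $d_\gamma$ and $b_0$ equals $2m$. So \eqref{approx} gives $m\leq d_\gamma\leq3m$.

The nodes of $G$ are the points of $\Omega$ and $n-|\Omega|\geq n/2$ extra nodes, the latter joined in a path. Join two points of $\Omega$ if they are consecutive on a selected track. Two consecutive points determine their track, so no edge is repeated, and $\gamma$ has at most $d_\gamma$ neighbors in $\Omega$. Then join each $\gamma$ to extra nodes until its degree is $d_\gamma$, which is possible because $3m\leq n/2$.

Take $\E=\R$, with $U_i=\R$ on $\Omega$ and $U_i=\{0\}$ at the extra nodes. Let $\sigma$ be any order that lists $\Omega$ by nondecreasing first coordinate. Then $\U_\C=\C^\Omega$, and comparison with \eqref{b} shows that $b_\sigma=b$. The graph is connected, since otherwise it would have a component contained in $\Omega$, whose characteristic function would satisfy $\Re b=0$, contrary to \eqref{approx}.

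By Lemma~\ref{lem:sector}(i), \eqref{model} and \eqref{approx},
\[
\tan(\arcsin\rho_\sigma)\leq\frac{\tan\frac{\pi\beta}2+\varepsilon}{1-\varepsilon}\leq\tan\frac{\pi\alpha}2,
\]
where the last inequality holds because $\tan\frac{\pi\alpha}2-\tan\frac{\pi\beta}2\geq1/\log n=\varepsilon(1+\tan\frac{\pi\alpha}2)$. Thus $\rho_\sigma\leq\rho$.

Finally, let $x$ be the characteristic function of $\Omega$. Then $x'=0$ and $|\widehat u(\omega)|\leq\min\{N,\pi/|\omega|\}$, so $\Re b(x)\leq CF(x)\leq Cm^2N^{1-\beta}$. On the other hand, $\norm x_D^2\geq m^2N$. Since $N^{\alpha-\beta}\leq e$, we obtain $1-c\leq CN^{-\alpha}$. Theorem~\ref{thm:bounds} gives $\kappa_{\rm av}\geq N^\alpha/C$, and $N\geq n/(8C_0\log^3n)$ concludes the proof.
\end{proof}

\begin{remark}
Zero subspaces are not essential in this construction. In a larger space, one may attach a common line to the nodes of $\Omega$, and give the extra nodes lines that are orthogonal to it and to each other. This only adds the terms $d_i\norm{x_i}^2$ to \eqref{b}, so no rate changes.
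\end{remark}

\section{Orders with the same rate}\label{sec:classes}

For adjacent nodes, let $s_\sigma(i,j)$ be $1$ if $i\to j$ and $-1$ otherwise. The \emph{circulation} of $\sigma$ around a cycle is the sum of $s_\sigma$ along it.

\begin{definition}
Two orders are \emph{equivalent} if their circulations are equal on all cycles of $G$, or opposite on all cycles of $G$.
\end{definition}

This relation is well known in combinatorics. Two acyclic orientations have equal circulations exactly when one is obtained from the other by repeatedly turning a source into a sink \cite{Pretzel}, an operation that conjugates the product in Proposition~\ref{prop:reflections}. The number of equivalence classes is $\lceil T_G(1,0)/2\rceil$, where $T_G$ is the Tutte polynomial \cite{MM1,MM2}. For the complete graph with $n\geq3$, this is $(n-1)!/2$. The recent preprint \cite{exc} uses circulations to obtain a closely related separation of vertex orders by an excedance polynomial with independent edge weights. Part (ii) below shows that the rate alone separates our classes, and that its values on them can be prescribed independently.

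Our tool is the Hermitian form
\begin{equation}\label{Phi}
\Phi_{\sigma,\psi}(x):=\Re\bigl(e^{\ii\psi}b_\sigma(x)\bigr)=\cos\psi\,\norm x_D^2-\sum_{(i,j)}e^{\ii\psi s_\sigma(i,j)}\langle x_i,x_j\rangle,\qquad x\in\U_\C,
\end{equation}
where the sum runs over ordered pairs of adjacent nodes. Let $\psi\in(0,\pi/2]$. By Lemma~\ref{lem:sector}(i), this form is positive semidefinite if and only if $\rho_\sigma\leq\cos\psi$, and positive definite if and only if $\rho_\sigma<\cos\psi$.

\begin{theorem}\label{thm:classes}
Let $\sigma_1,\ldots,\sigma_k$ represent the equivalence classes of orders of $G$.
\begin{enumerate}
\item Equivalent orders have the same rate for all subspaces. If all circulations of $\sigma$ vanish, as they do when $G$ is a tree, then $\rho_\sigma=c$.
\item There is a nonempty open interval $I\subset(0,1)$ such that, for all $r_1,\ldots,r_k\in I$, there are a Euclidean space and subspaces with $\rho_{\sigma_j}=r_j$ for $j=1,\ldots,k$.
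\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\sigma$ and $\tau$ have equal circulations, there are real numbers $h_i$ such that $s_\tau(i,j)=s_\sigma(i,j)+h_j-h_i$ on all edges. Then $\Phi_{\tau,\psi}(x)=\Phi_{\sigma,\psi}(y)$ for $y_j:=e^{-\ii\psi h_j}x_j$, so $\rho_\tau=\rho_\sigma$. Reversing an order changes the sign of $s_\sigma$, which amounts to conjugating $x$ in \eqref{Phi}. This covers opposite circulations. If all circulations vanish, the same substitution removes the exponentials from \eqref{Phi}. The form is then positive semidefinite exactly when $\cos\psi\geq c$.

(ii) Fix an order $\sigma$ and $t=\cos\psi\in(0,1/n)$, with $\psi\in(0,\pi/2)$. Consider the Hermitian matrix with unit diagonal, entries $te^{-\ii\psi s_\sigma(i,j)}$ at adjacent pairs, and zeros elsewhere. It is strictly diagonally dominant, so it is the Gram matrix $(\langle u_i,u_j\rangle)$ of a basis of $\C^n$. The vectors $f_i:=(u_i,\ii u_i)/\sqrt2\in\C^{2n}$ have the same Gram matrix, and $\langle f_i,\overline{f_j}\rangle=0$ for all $i,j$. Let $\U(\sigma,t)$ be the family of planes $U_i\subset\R^{2n}$ spanned by $\Re f_i$ and $\Im f_i$. These planes are linearly independent.

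For any order $\tau$ and $x_i=a_i^-f_i+a_i^+\overline{f_i}$, formula \eqref{Phi} becomes
\[
\Phi_{\tau,\psi}(x)=t\sum_{\pm}\sum_{\{i,j\}\in\Ei}\bigl|e^{\ii\psi(s_\tau\pm s_\sigma)(i,j)}a_i^\pm-a_j^\pm\bigr|^2 .
\]
Hence $\rho_\tau\leq t$. Equality holds if and only if the form is singular. This happens exactly when, for one of the two signs, the sum of $\psi(s_\tau\pm s_\sigma)$ along every cycle lies in $2\pi\Z$. In particular, $\rho_\sigma=t$. If $\psi/\pi$ is irrational, then $\rho_\tau<t$ for every $\tau$ not equivalent to $\sigma$.

Fix $t_0=\cos\psi_0\in(0,1/n)$ with $\psi_0/\pi$ irrational. By Lemma~\ref{lem:sector}(i), the rates on $\U(\sigma,t)$ depend continuously on the Gram matrix, and thus on $t$. So there is an open interval $I\subset(0,1/n)$ around $t_0$ such that, for all $t\in I$ and $i\neq j$, the rate of $\sigma_i$ on $\U(\sigma_j,t)$ is less than $\inf I$. Take, node by node, the orthogonal direct sum of $\U(\sigma_1,r_1),\ldots,\U(\sigma_k,r_k)$. The rate on a direct sum is the largest of the rates on its summands, so $\sigma_j$ has rate $r_j$.
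\end{proof}

\begin{corollary}
The rate is independent of the order for all subspaces if and only if $G$ is a tree or its only cycle is a triangle.
\end{corollary}

\begin{proof}
The circulation around a triangle is $\pm1$, so these graphs have a single class. A cycle of length $k\geq4$ admits the circulations $k-2$ and $k-4$, which have different moduli. If there is no such cycle but there are two triangles, then they share at most one node. Exchanging the positions of two nodes that belong only to the second triangle reverses its circulation and preserves that of the first.
\end{proof}

For $n=2$, Theorem~\ref{thm:classes}(i) is the formula of \cite{cosineDR}. For the star, it shows that the parallel up and parallel down algorithms have exactly the same rate when the same subspace is placed at the center, in line with the experiments in \cite{numerical}. That paper also asks whether the rate can be expressed through the Friedrichs number of \cite{BGM}. For the complete algorithm, the rate is at most the square root of that number by Theorem~\ref{thm:bounds}, but for $n\geq4$ it is not a function of it, since it depends on the order.

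We finish with two examples that test the constants in Theorem~\ref{thm:bounds}.

\begin{example}[Lines on a ring]\label{ex:ring}
Let $G$ be the cycle $1,2,\ldots,n,1$, with $n\geq4$. Let $U_i$ be spanned by a unit vector $u_i$, and suppose that the inner products of neighboring vectors all have modulus $t>0$. Let $\eta\in\{0,\pi\}$ be the argument of their product, and let $k$ be the circulation of $\sigma$. After multiplying the $u_i$ by suitable unimodular numbers, the matrix of \eqref{Phi} is circulant, with eigenvalues
\begin{equation}\label{ring}
2\cos\psi-2t\cos\frac{k\psi+\eta+2\pi j}n,\qquad j\in\Z .
\end{equation}
The natural order $\sigma(i)=i$ has $k=n-2$.
\begin{itemize}
\item \emph{The ratio $\kappa_{\max}/\kappa_{\min}$ can exceed $n/4$.} Let $n$ be even and $0<\psi\leq\pi/n$. Choose the vectors so that $\langle u_i,u_j\rangle=t:=\cos\psi/\cos((1-2/n)\psi)$ for all $i\neq j$. For the natural order, the least eigenvalue in \eqref{ring} is $0$, so its rate is $\cos\psi$. Visiting the odd nodes first gives circulation $0$ and rate $c=t$. The quotient of the two values of $\kappa$ is $\sin^2\psi/(1-t^2)$, which tends to $n^2/(4(n-1))$ as $\psi\to0$.
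\item \emph{The bound $\rho_\sigma\leq\sqrt c$ is asymptotically sharp.} Let $u_i=(\cos\frac{i\pi}n,\sin\frac{i\pi}n)\in\R^2$. Then $t=\cos\frac\pi n$ and $\eta=\pi$, and \eqref{ring} with $\psi=0$ gives $c=\cos^2\frac\pi n$. For the natural order, the eigenvalue with $\psi=\frac\pi{n-2}$ and $j=-1$ is negative. Therefore
\[
\cos\frac\pi{n-2}<\rho_\sigma\leq\cos\frac\pi n=\sqrt c,
\]
and $(1-c)\kappa_\sigma\to1$ as $n\to\infty$.
\end{itemize}
\end{example}

\begin{thebibliography}{99}
\small

\bibitem{graph-linear} Arag\'on-Artacho, F.J., Bauschke, H.H., Campoy, R., L\'opez-Pastor, C.: Graph splitting methods: Fixed points and strong convergence for linear subspaces. arXiv:2505.16564 (2025).

\bibitem{numerical} Arag\'on-Artacho, F.J., Campoy, R., L\'opez-Larios, I., L\'opez-Pastor, C.: A comparative numerical study of graph-based splitting algorithms for linear subspaces. arXiv:2603.04231 (2026).

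\bibitem{AL} Arag\'on-Artacho, F.J., L\'opez-Pastor, C.: On the optimal relaxation parameter of graph-based splitting methods for subspaces. arXiv:2604.04206 (2026).

\bibitem{BGM} Badea, C., Grivaux, S., M\"uller, V.: The rate of convergence in the method of alternating projections. St. Petersburg Math. J. \textbf{23}, 413--434 (2012).

\bibitem{cosineDR} Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory \textbf{185}, 63--79 (2014).

\bibitem{BM} Bauschke, H.H., Moursi, W.M.: On the order of the operators in the Douglas--Rachford algorithm. Optim. Lett. \textbf{10}, 447--455 (2016).

\bibitem{BCN} Bredies, K., Chenchene, E., Naldi, E.: Graph and distributed extensions of the Douglas--Rachford method. SIAM J. Optim. \textbf{34}, 1569--1594 (2024).

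\bibitem{deBruijn} de Bruijn, N.G.: Inequalities concerning polynomials in the complex domain. Indag. Math. \textbf{9}, 591--598 (1947).

\bibitem{CM} Censor, Y., Mansour, R.: New Douglas--Rachford algorithmic structures and their convergence analyses. SIAM J. Optim. \textbf{26}, 474--487 (2016).

\bibitem{Chu} Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., Wang, J.: Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. Proc. 59th IEEE FOCS (2018).

\bibitem{Dungey} Dungey, N.: Subordinated discrete semigroups of operators. Trans. Amer. Math. Soc. \textbf{363}, 1721--1741 (2011).

\bibitem{exc} Excedances of graph-supported permutations and the order of the vertices. Preprint, arXiv:2612.39302 (2026).

\bibitem{HH} Haagerup, U., de la Harpe, P.: The numerical radius of a nilpotent operator on a Hilbert space. Proc. Amer. Math. Soc. \textbf{115}, 371--379 (1992).

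\bibitem{Howlett} Howlett, R.B.: Coxeter groups and $M$-matrices. Bull. London Math. Soc. \textbf{14}, 137--141 (1982).

\bibitem{MM1} Macauley, M., Mortveit, H.S.: On enumeration of conjugacy classes of Coxeter elements. Proc. Amer. Math. Soc. \textbf{136}, 4157--4165 (2008).

\bibitem{MM2} Macauley, M., Mortveit, H.S.: Equivalences on acyclic orientations. arXiv:0709.0291 (2007).

\bibitem{OZ} Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. \textbf{135}, 1207--1220 (2017).

\bibitem{Pretzel} Pretzel, O.: On reorienting graphs by pushing down maximal vertices. Order \textbf{3}, 135--153 (1986).

\bibitem{Tropp} Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. \textbf{8}, 1--230 (2015).

\bibitem{Varga} Varga, R.S.: Orderings of the successive overrelaxation scheme. Pacific J. Math. \textbf{9}, 925--939 (1959).

\bibitem{Young} Young, D.: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. \textbf{76}, 92--111 (1954).

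\end{thebibliography}

\end{document}
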